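# Damped Compressed Gluon: An Exact Threshold for Communication Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed Gluon reaches an $\epsilon$-stationary point on $n$ workers with communication cost $\mathcal O(\sqrt n\,d/\epsilon^2)$ by sending compressed gradient differences between rare uncompressed resets. In its reported experiments, the differences are multiplied by a factor $\lambda<1$, which its theory does not cover. We determine when this damping preserves the communication saving. Without momentum variance reduction (MVR), the threshold is exactly $\lambda=2/3$. Above it, the cost remains $\mathcal O(\sqrt n\,d/\epsilon^2)$ for all layer norms. Below it, the worst-case cost in the spectral norm is $\Omega(nd/\epsilon^2)$ for every radius, momentum and reset probability. With MVR, the threshold becomes the curve $\lambda=2(1-\lambda)^{1+r}$, where $r$ is the ratio of the reset rate to the momentum decay rate. Thus the two methods, which have the same communication guarantee when undamped, are separated by a factor $\sqrt n$ under strong damping.

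## 1 Introduction

Muon (Jordan et al., 2024) and its layer-wise extension Gluon (Riabinin et al., 2025) update each layer through a linear minimization oracle (LMO) over a norm ball. Qian et al. (2026) study these methods for the distributed problem

$$\min_{X\in\mathcal S}\ f(X):=\frac1n\sum_{\tau=1}^n f^\tau(X),\qquad f^\tau(X):=\mathbb E_{\xi_\tau\sim\mathcal D_\tau}[f_{\xi_\tau}(X)].\tag{1}$$

Here $X=[X_1,\dots,X_p]$ has $p$ layers and $d$ entries, and $\Delta^0:=f(X^0)-\inf f<\infty$.

**Compression.** Their Compressed Gluon builds on SARAH, PAGE and VR-MARINA (Nguyen et al., 2017; Li et al., 2021; Gorbunov et al., 2021). With probability $q$, the workers *reset* the gradient estimator by sending uncompressed minibatch gradients. Otherwise they send compressed gradient differences. This lowers the cost from $\mathcal O(nd/\epsilon^2)$ to $\mathcal O(\sqrt n\,d/\epsilon^2)$. A variant with MVR (Cutkosky and Orabona, 2019) has the same cost.

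**Damping.** The experiments of Qian et al. use a modified method. The compressed differences are divided by the minibatch parameter $B$, which takes values up to $16$, because this works better in practice. We treat the multiplier as a constant $\lambda$, independent of $B$, and ask:

> For which $\lambda$ does compression still save communication?

Damping leaves a fraction $1-\lambda$ of the last reset gradient in the estimator. At the parameters that give the $\sqrt n$ saving, the resulting bias can be of order $\sqrt n\,\epsilon$. An analysis that requires an $\epsilon$-accurate estimator therefore loses the whole saving for every fixed $\lambda<1$. We show that this loss is real only beyond a sharp threshold.

**Earlier work.** Scaled corrections have been studied for SAG and SAGA (Morin and Giselsson, 2022), for SVRG (Yin et al., 2023), and for MVR under the name MARS (Yuan et al., 2024; Liu et al., 2025). The closest analyses are those of Shulgin et al. (2026) and Chayti and Jaggi (2026, Appendix E.1), which balance the reduced variance of MARS against its bias. MARS receives a fresh gradient at every step. Our threshold arises because one gradient is held for many steps, which is what compression requires.

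We use several known ideas. Morwani et al. (2025) split the MARS momentum into a current gradient and a moving average. Chen et al. (2024) treat the norm of the momentum as stored energy in their analysis of Lion. Our renewal argument is a discrete form of the principle that Poisson arrivals see time averages (Wolff, 1982). Drori and Shamir (2020) obtain lower bounds for specific algorithms by smooth interpolation, and our interpolation formula is that of Azagra et al. (2018).

**Contributions.**

1) We define an explicit margin $\mu$, depending only on the damping, the momentum and $q$. If $\mu>0$, the damped methods converge at the undamped rate up to constants and an initial transient (Theorem 2.2).

2) If $\mu<0$, they need as many resets, up to a constant, as uncompressed Gluon needs steps (Theorem 3.1). This holds even with identical workers and exact gradients.

3) We compute the resulting thresholds in Table 1. In particular, sufficiently slow MVR makes every fixed $\lambda>0$ safe, while no amount of ordinary momentum repairs $\lambda<2/3$.

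**Table 1.** Worst-case communication cost for $n\le\min\{d^2,\epsilon^{-2}\}$. Here $r=\ln(1-q)/\ln\beta$, where $\beta$ is the momentum factor. Constants may depend on $\lambda$ and $r$. The lower bounds are for the spectral norm.

| Method | Condition | Communication cost |
|---|---|---|
| Undamped, with or without MVR (Qian et al., 2026) | $\lambda=1$ | $\mathcal O(\sqrt n\,d/\epsilon^2)$ |
| Damped, without MVR | $\lambda>2/3$ | $\mathcal O(\sqrt n\,d/\epsilon^2)$ |
| Damped, without MVR | $\lambda<2/3$ | $\Omega(nd/\epsilon^2)$ |
| Damped, with MVR | $\lambda>2(1-\lambda)^{1+r}$ | $\mathcal O(\sqrt n\,d/\epsilon^2)$ |
| Damped, with MVR | $\lambda<2(1-\lambda)^{1+r}$ | $\Omega(nd/\epsilon^2)$ |

## 2 Damped Compressed Gluon

We work under the assumptions of Qian et al. Layer $i$ has a norm $\|\cdot\|_{(i)}$ with dual $\|\cdot\|_{(i)\star}$, and $\|\cdot\|_2$ is the Euclidean norm.

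**Assumption 2.1.** For all $i,\tau,X,Y$ and all $V$ in the space of layer $i$:

- (a) $\|\nabla_if(X)-\nabla_if(Y)\|_{(i)\star}\le(L_i^0+L_i^1\|\nabla_if(X)\|_{(i)\star})\|X_i-Y_i\|_{(i)}$.
- (b) $\|\nabla_if^\tau(X)-\nabla_if^\tau(Y)\|_2\le L_i\|X_i-Y_i\|_{(i)}$.
- (c) $\nabla_if_{\xi_\tau}(X)$ has mean $\nabla_if^\tau(X)$ and Euclidean variance at most $\sigma^2$.
- (d) $\nabla_if_{\xi_\tau}(X)-\nabla_if_{\xi_\tau}(Y)$ has Euclidean variance at most $\delta_i^2\|X_i-Y_i\|_{(i)}^2$.
- (e) $\|V\|_{(i)\star}\le\rho\|V\|_2$.
- (f) $\mathbb E\,Q_i(V)=V$ and $\mathbb E\|Q_i(V)\|_2^2\le(\omega+1)\|V\|_2^2$.

All coins, samples and compressor calls use independent randomness.

> **Algorithm 1: Damped Compressed Gluon**
>
> **Input:** $X^0$, damping $\lambda\in(0,1)$, probability $q\in(0,1]$, momentum $\beta=1-\alpha\in[0,1)$, batch size $B$, radii $t_i\eta$.
>
> For $k=0,\dots,K-1$, draw $u^k\sim\mathrm{Bernoulli}(q)$, with $u^0=1$. Then, for every layer $i$:
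>
> 1. For $k\ge1$, let $y_i^k=\frac1n\sum_\tau Q_i\big(\nabla_if_{\xi^k_\tau}(X^k)-\nabla_if_{\xi^k_\tau}(X^{k-1})\big)$.
> 2. If $u^k=1$, set $g_i^k=\frac1{Bn}\sum_\tau\sum_{j=1}^B\nabla_if_{\xi^k_{\tau,j}}(X^k)$. Otherwise set $g_i^k=g_i^{k-1}+\lambda y_i^k$.
> 3. Set $M_i^0=g_i^0$. For $k\ge1$, use one of the following:
>    - **Option I (no MVR):** $M_i^k=\beta M_i^{k-1}+\alpha g_i^k$.
>    - **Option II (MVR):** $M_i^k=\beta M_i^{k-1}+\alpha g_i^k+\beta\lambda y_i^k$.
> 4. Choose $X_i^{k+1}\in\arg\min\{\langle M_i^k,X_i\rangle:\|X_i-X_i^k\|_{(i)}\le t_i\eta\}$.

Setting $\lambda=1$ would give Algorithms 1 and 3 of Qian et al. To treat both options together, put

$$(\bar\beta,\Gamma):=(0,\,1/\alpha)\ \text{ for Option I},\qquad(\bar\beta,\Gamma):=(\beta,\,1)\ \text{ for Option II}.$$

Fix a layer, write $G^k=\nabla_if(X^k)$, and let $\pi(k)$ be the last reset at or before time $k$. Define the *memory*

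$$A^{-1}=G^0,\qquad A^k=\bar\beta A^{k-1}+(1-\bar\beta)G^{\pi(k)}.\tag{2}$$

Suppose the minibatch gradients and compressed differences are replaced by their exact values along the same trajectory. The estimator then equals $\lambda G^k+(1-\lambda)G^{\pi(k)}$. By induction, the momentum becomes $S^0=G^0$ and

$$S^k=\begin{cases}\beta S^{k-1}+\alpha\big(\lambda G^k+(1-\lambda)A^k\big)&\text{for Option I},\\ \lambda G^k+(1-\lambda)A^k&\text{for Option II}.\end{cases}\tag{3}$$

The time $T$ between resets satisfies $\mathbb P(T=s)=q(1-q)^{s-1}$ for $s\ge1$. During this time, one reset gradient acquires weight $U:=1-\bar\beta^T$ in the memory. What matters is how far this weight exceeds the weight $\lambda$ of the current gradient. We define the *overshoot* $\chi$ and the *margin* $\mu$ by

$$\chi:=\frac{\mathbb E(U-\lambda)_+}{\mathbb EU},\qquad\mu:=\lambda-2\chi.\tag{4}$$

**Theorem 2.2.** Let Assumption 2.1 hold, let $\mu>0$, and let $12\,\Gamma\eta L_i^1t_i\le\lambda\mu$ for all $i$. Put

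$$\mathcal T=\frac1q+\frac1\alpha,\qquad\mathcal G^0=\sum_it_i\|\nabla_if(X^0)\|_{(i)\star},\qquad v_i=\sqrt{(\omega+1)\delta_i^2+\omega L_i^2}.$$

Then Algorithm 1 satisfies

$$\begin{aligned}\frac1K\sum_{k=0}^{K-1}\sum_it_i\,\mathbb E\|\nabla_if(X^k)\|_{(i)\star}\le\frac4\mu\bigg[&\frac{\Delta^0}{\eta K}+\frac{2\mathcal T\mathcal G^0}{K}+\frac{3\Gamma\eta}{\lambda}\sum_iL_i^0t_i^2\\&+\frac{2\rho\sigma\sum_it_i}{\lambda\sqrt{Bn}}+\frac{3\rho\eta\sqrt{\mathcal T}}{\sqrt n}\sum_iv_it_i^2\bigg].\end{aligned}\tag{5}$$

**Comparison with Compressed Gluon.** The bias of order $L_i^0\eta/q$ does not appear in (5). For fixed $\lambda$ and $\mu$, the only new kind of term is the transient $\mathcal T\mathcal G^0/K$. The proof allows long stretches of ascent and shows that earlier descent pays for them in expectation.

## 3 A Lower Bound for Negative Margin

The condition $\mu>0$ is needed already for Muon. Take one layer with the spectral norm, $t_1=1$ and $X^0=0$. Use the usual LMO solution $X^{k+1}=X^k-\eta\,\mathrm{msign}(M^k)$, where $\mathrm{msign}$ replaces every nonzero singular value by one.

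The *exact run* on $f$ is Algorithm 1 with $f_{\xi_\tau}=f$ for all $\tau$ and with the identity compressor. This compressor satisfies Assumption 2.1(f) for every $\omega$. We will count only the cost of resets.

**Theorem 3.1.** For every $\lambda\in(0,1)$ and $\zeta\in(0,1]$ there is $c>0$ with the following property. Consider either option, with any $q,\beta$ such that $\mu\le-\zeta$. Let $\eta,L,\Delta,\epsilon>0$ and $K\ge1$ satisfy

$$1+qK\le cL\Delta/\epsilon^2.$$

Then there are $d'=\mathcal O(K^3)$ and $f:\mathbb R^{3\times d'}\to\mathbb R$ with

$$\|\nabla f(X)-\nabla f(Y)\|_{\rm nuc}\le L\|X-Y\|_{\rm op},\qquad f(0)-\inf f\le\Delta,\tag{6}$$

on which the exact run has $\mathbb E\min_{k<K}\|\nabla f(X^k)\|_{\rm nuc}\ge\epsilon$.

These problems satisfy Assumption 2.1 with $L_1^0=L_1=L$, $L_1^1=\sigma=\delta_1=0$ and $\rho=\sqrt3$.

To see where the threshold comes from, take $\beta=0$ and put $\theta=(1-\lambda)/\lambda$. After a reset on a slope of size $1$, the method is willing to climb an opposite slope of size almost $\theta$. A reset on that slope lets it climb a slope of size almost $\theta^2$, and so on. One period of descent can therefore be followed by a total ascent of $\theta+\theta^2+\cdots$. This exceeds $1$ exactly when $\lambda<2/3$.

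The difficulty is that $f$ must be fixed before the resets are drawn. Appendix B builds one smooth function that reacts to them, by making the iterates record their own history.

**Scope.** The hard functions are allowed to be non-convex, and they exploit exact normalization of a small singular value. The theorem excludes any better guarantee under Assumption 2.1, but it makes no claim about a particular lossy compressor. We leave open the boundary $\mu=0$ and the exact threshold for the Euclidean norm.

## 4 Communication Cost Analysis

We use the cost model of Qian et al. A reset costs $\Theta(nd)$, and a step costs $\Theta\big(n(1+qd+d/(\omega+1))\big)$ in expectation. The goal is $\min_{k<K}\sum_it_i\mathbb E\|\nabla_if(X^k)\|_{(i)\star}\le\epsilon$.

We assume that $\epsilon$ is small and $n\le\min\{d^2,\epsilon^{-2}\}$, and we suppress problem constants. Lower bounds are worst-case over Assumption 2.1 and concern parameter choices that do not depend on $d$.

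### 4.1 Damping without MVR

For Option I we have $U=1$, so $\chi=1-\lambda$ and $\mu=3\lambda-2$.

**Theorem 4.1.** Fix $\lambda$ and use Option I.

1. If $\lambda>2/3$, the cost $\mathcal O(\sqrt n\,d/\epsilon^2)$ is attained with any fixed $\beta$.
2. If $\lambda<2/3$, every choice of $\eta,q,\beta,B,\omega$ has cost $\Omega(nd/\epsilon^2)$.

*Proof.* For part 1, take $q=\Theta(n^{-1/2})$ and $\omega+1=\Theta(\sqrt n)$. Then $\Gamma=\mathcal O(1)$, $\mathcal T=\mathcal O(\sqrt n)$ and $v_i\sqrt{\mathcal T/n}=\mathcal O(1)$. The right side of (5) is

$$\mathcal O\Big(\frac1{\eta K}+\frac{\sqrt n}{K}+\eta+\frac1{\sqrt{Bn}}\Big).$$

It suffices to take $\eta=\Theta(\epsilon)$, $B=\Theta(1/(n\epsilon^2))$ and $K=\Theta(\epsilon^{-2})$. The total cost is $\mathcal O(nd+K(n+\sqrt n\,d))=\mathcal O(\sqrt n\,d/\epsilon^2)$.

For part 2, apply Theorem 3.1 with $2\epsilon$ in place of $\epsilon$. It forces the expected number of resets, $1+q(K-1)$, to be $\Omega(\epsilon^{-2})$. ∎

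The cost in part 2 is that of uncompressed large-batch Gluon. This asymptotic worst-case statement does not contradict the gains from damping observed in small experiments.

### 4.2 Damping with MVR

For Option II with $q,\beta\in(0,1)$, define $r>0$ by $1-q=\beta^r$. When $q$ and $\alpha$ are small, $r\approx q/\alpha$.

**Lemma 4.2.** We have $(1-\lambda)^{1+r}\le\chi\le(1-\lambda)^{1+r}+q$.

*Proof.* As a function of $x=1-\lambda$, the overshoot is affine on each interval $[\beta^{j+1},\beta^j]$. Since $T$ is memoryless, its value at $x=\beta^j$ is $\beta^j(1-q)^j=x^{1+r}$. Convexity of $x^{1+r}$ gives the lower bound.

On the same interval, $\chi\le x(1-q)^j$, because this holds at both endpoints. Finally, $(1-q)^j\le(1-q)^{j+1}+q\le x^r+q$. ∎

**Theorem 4.3.** Fix $\lambda$ and $r$, and use Option II with $1-q=\beta^r$.

1. If $\lambda>2(1-\lambda)^{1+r}$, the cost $\mathcal O(\sqrt n\,d/\epsilon^2)$ is attained.
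2. If $\lambda<2(1-\lambda)^{1+r}$, every choice of $\eta,B,\omega$ and $q\in(0,1)$ has cost $\Omega(nd/\epsilon^2)$.

*Proof.* Let $\mu_0=\lambda-2(1-\lambda)^{1+r}$. Lemma 4.2 gives $\mu_0-2q\le\mu\le\mu_0$. Part 2 follows from Theorem 3.1 as before.

For part 1, take $q=\min\{n^{-1/2},\mu_0/4\}$, so that $\mu\ge\mu_0/2$. Since $\alpha\ge q\min\{1,1/r\}$, we have $\mathcal T=\mathcal O(\sqrt n)$. Also $\Gamma=1$, so the calculation in Theorem 4.1 applies. ∎

The critical ratio is

$$r^\star(\lambda)=\frac{\ln(2/\lambda)}{-\ln(1-\lambda)}-1.$$

It is finite for every $\lambda\in(0,1)$. For the experimental values $\lambda=1/4$ and $\lambda=1/16$, it is about $6.2$ and $52.7$. The MVR tuning of Qian et al. for unbiased compression has $\alpha\ge q$, that is, $r\le1$. It therefore does not tolerate any $\lambda<1/2$, and slower momentum is necessary.

### 4.3 The Special Case of a Quadratic

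For $\lambda<1/2$, the instability is already visible in one dimension.

**Proposition 4.4.** Let $\beta=0$ and $\theta=(1-\lambda)/\lambda>1$. Run Algorithm 1 with $t_1=1$, exact gradients and no compression on $f(x)=Lx^2/2$. Start from $x^0\in\eta(\mathbb Z+\frac12)$ with $|x^0|\ge\eta/q$. For every $j$, the point $x_j$ of the $j$-th reset satisfies

$$\mathbb E|f'(x_j)|\ge\frac{(1-\theta^{-1/2})^2}{144}\cdot\frac{L\eta}{q}.$$

## A Proofs for Positive Margin

We use two elementary facts:

$$\mathbb EU\ge\frac{\alpha}{\alpha+q},\qquad1-\mathbb E\Big|1-\frac U\lambda\Big|=\frac{\mathbb EU}{\lambda}(1-2\chi).\tag{7}$$

The first holds because $\mathbb EU$ equals $1$ for Option I and $\alpha/(\alpha+\beta q)$ for Option II. The second follows from $1-|1-x|=x-2(x-1)_+$.

Fix a layer $i$, omit its index on vectors, and write $\|\cdot\|$ for its dual norm. Define

$$P^k:=\lambda G^k+(1-\lambda)A^{k-1}.$$

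Both $P^k$ and $A^{k-1}$ are determined before $u^k$ is drawn. Let $\mathsf G_i,\mathsf P_i,\mathsf A_i,\mathsf E_i$ be the sums over $0\le k<K$ of the expected norms of $G^k$, $P^k$, $A^{k-1}$ and $M^k-P^k$, respectively. They are finite because the iterates stay in a bounded set.

### A.1 Two Lemmas

**Lemma A.1.** We have

$$\mathsf E_i\le\Gamma t_i\eta\,(KL_i^0+L_i^1\mathsf G_i)+K\rho\Big(\frac{\sigma}{\sqrt{Bn}}+\lambda v_it_i\eta\sqrt{2\mathcal T/n}\Big).$$

*Proof.* We first compare $M^k$ with $S^k$. Let $\gamma^j$ be the minibatch error at a reset $j$, and let $Z^j=y^j-(G^j-G^{j-1})$.

Condition on all coins. Then $\mathbb E\|\gamma^j\|_2^2\le\sigma^2/(Bn)$. Given the past, $Z^j$ is an average of $n$ independent centered vectors, each with second moment at most $(\omega(L_i^2+\delta_i^2)+\delta_i^2)t_i^2\eta^2$. Hence the $Z^j$ are martingale differences with $\mathbb E\|Z^j\|_2^2\le V^2:=v_i^2t_i^2\eta^2/n$.

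Put $w_{k0}=\beta^k$ and $w_{kl}=\alpha\beta^{k-l}$ for $1\le l\le k$. These weights sum to one, and

$$M^k-S^k=\sum_{l=0}^kw_{kl}\Big(\gamma^{\pi(l)}+\lambda\sum_{j=\pi(l)+1}^lZ^j\Big)+\lambda\sum_{j=1}^k\beta^{k+1-j}Z^j,$$

where the last sum is present only for Option II. Using orthogonality of martingale differences, $\mathbb E(l-\pi(l))\le1/q$ and Jensen's inequality,

$$\mathbb E\|M^k-S^k\|_2\le\frac\sigma{\sqrt{Bn}}+\lambda V(q^{-1/2}+\alpha^{-1/2})\le\frac\sigma{\sqrt{Bn}}+\lambda V\sqrt{2\mathcal T}.$$

Next we compare $S^k$ with $P^k$. Write $\mathrm{TV}(Y)=\sum_{k=1}^{K-1}\|Y^k-Y^{k-1}\|$. Neither holding a sequence between resets nor exponential averaging increases this quantity. Thus $\mathrm{TV}(A)\le\mathrm{TV}(G)$.

The sequence $Y^k=\lambda G^k+(1-\lambda)A^k$ therefore satisfies $\mathrm{TV}(Y)\le\mathrm{TV}(G)$ and $\sum_k\|Y^k-P^k\|\le\mathrm{TV}(G)$. For Option II, $S=Y$. For Option I,

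$$S^k-Y^k=\beta(S^{k-1}-Y^{k-1})-\beta(Y^k-Y^{k-1}),$$

so $\sum_k\|S^k-Y^k\|\le(\beta/\alpha)\mathrm{TV}(G)$. In both cases, $\sum_k\|S^k-P^k\|\le\Gamma\,\mathrm{TV}(G)$.

Finally, Assumption 2.1(a) gives $\mathbb E\,\mathrm{TV}(G)\le t_i\eta(KL_i^0+L_i^1\mathsf G_i)$. ∎

**Lemma A.2.** If $\chi<1/2$, then $(1-2\chi)\mathsf A_i\le\mathsf P_i+2\lambda\mathcal T\|G^0\|$.

*Proof.* Put $U_s=1-\bar\beta^s$. If $\pi(k-1)=j\ge1$ and $s=k-j$, then

$$A^{k-1}=(1-U_s)A^{j-1}+U_sG^j=\Big(1-\frac{U_s}\lambda\Big)A^{j-1}+\frac{U_s}\lambda P^j.$$

This event has probability $q(1-q)^{s-1}$. It depends only on $u^j,\dots,u^{k-1}$, so it is independent of $(A^{j-1},P^j)$. If instead $\pi(k-1)=0$, then $A^{k-1}=G^0$. Hence, for $k\ge1$,

$$\mathbb E\|A^{k-1}\|\le(1-q)^{k-1}\|G^0\|+\sum_{s=1}^{k-1}\mathbb P(T=s)\Big(\Big|1-\frac{U_s}\lambda\Big|\,\mathbb E\|A^{k-s-1}\|+\frac{U_s}\lambda\,\mathbb E\|P^{k-s}\|\Big).$$

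Summing over $k$ and adding the term $k=0$ gives

$$\mathsf A_i\le\frac{2\|G^0\|}q+\mathbb E\Big|1-\frac U\lambda\Big|\,\mathsf A_i+\frac{\mathbb EU}\lambda\,\mathsf P_i.$$

Now apply (7), which also gives $1/(q\,\mathbb EU)\le\mathcal T$. ∎

### A.2 Proof of Theorem 2.2

Since $\mu>0$, we have $\chi<1/2$ and $\kappa:=(1-\lambda)/(1-2\chi)<1$. Moreover,

$$\frac{1-\kappa}{1+\kappa}=\frac{\mu}{2-\lambda-2\chi}\ge\frac\mu2.$$

Write $X_i^{k+1}=X_i^k-t_i\eta D^k$, where $\|D^k\|_{(i)}\le1$ and $\langle M^k,D^k\rangle=\|M^k\|$. Then

$$\lambda\langle G^k,D^k\rangle\ge\|P^k\|-2\|M^k-P^k\|-(1-\lambda)\|A^{k-1}\|.$$

Also $\lambda\|G^k\|\le\|P^k\|+(1-\lambda)\|A^{k-1}\|$. Put $\mathsf D_i=\sum_{k<K}\mathbb E\langle G^k,D^k\rangle$ and $I=2\lambda\mathcal T\|G^0\|$. Lemma A.2 turns these two inequalities into

$$\lambda\mathsf D_i\ge(1-\kappa)\mathsf P_i-\kappa I-2\mathsf E_i,\qquad\lambda\mathsf G_i\le(1+\kappa)\mathsf P_i+\kappa I.$$

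Eliminating $\mathsf P_i$ and using $2\kappa/(1+\kappa)\le1$, we obtain

$$\mathsf D_i\ge\frac\mu2\mathsf G_i-2\mathcal T\|G^0\|-\frac2\lambda\mathsf E_i.\tag{8}$$

Integrating Assumption 2.1(a) along each step and summing gives

$$\sum_it_i\mathsf D_i\le\frac{\Delta^0}\eta+\frac\eta2\sum_it_i^2(KL_i^0+L_i^1\mathsf G_i).$$

Combine this with (8) and Lemma A.1. Since $\frac12+\frac{2\Gamma}\lambda\le\frac{3\Gamma}\lambda$,

$$\begin{aligned}\frac\mu2\sum_it_i\mathsf G_i\le{}&\frac{\Delta^0}\eta+2\mathcal T\mathcal G^0+\frac{3\Gamma\eta}\lambda\sum_it_i^2(KL_i^0+L_i^1\mathsf G_i)\\&+\frac{2K\rho\sigma\sum_it_i}{\lambda\sqrt{Bn}}+3K\rho\eta\sqrt{\mathcal T/n}\sum_iv_it_i^2.\end{aligned}$$

By the condition on $\eta$, the terms containing $L_i^1$ total at most $\frac\mu4\sum_it_i\mathsf G_i$. Move them to the left and divide by $\mu K/4$. ∎

## B Proofs for Negative Margin

We first let an adversary choose gradients in response to the coins.

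**Definition B.1.** Let $H>0$ and let $m\ge1$ be an integer. An *$(H,m)$-schedule* is a sequence $a^k\in\mathbb R^2$, defined for all coin sequences, such that:

- $a^0$ is deterministic, and $a^{k+1}$ is a function of $u^1,\dots,u^{k-1}$;
- $\|a^k\|_\infty\le H$ and $\|a^{k+1}-a^k\|_\infty\le H/m$;
- $a^{k+1}=a^k$ whenever step $k$ is *frozen*, meaning that $u^j=1$ for some $j\ge1$ in $[k-m,k-1]$.

Define $A^k$ and $S^k$ by (2)–(3) with $G^k=a^k$. The schedule's position and height start at $x^0=0$, $z^0=0$ and follow

$$x^{k+1}=x^k-\eta\,\mathrm{sign}(S^k),\qquad z^{k+1}=z^k+\langle a^{k+1},x^{k+1}-x^k\rangle.$$

The sign is taken coordinatewise, with $\mathrm{sign}(0)=0$.

### B.1 Three Lemmas

The first lemma turns a schedule into a fixed function.

**Lemma B.2.** Consider an $(H,m)$-schedule, and let $L\ge1200H/(m\eta)$ and $\Delta\ge16H^2/L$. For every $K$ there is $f$ on $\mathbb R^{3\times d'}$, with $d'=\mathcal O(K^3)$, that satisfies (6) and has the following property. On the event $\min_{k<K}z^k\ge-\Delta/2$, the exact run has $\|\nabla f(X^k)\|_{\rm nuc}\ge\|a^k\|_1$ for all $k<K$.

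*Proof.* Write $|\cdot|$ for the Euclidean norm and put $\Lambda=L/4$.

*Step 1: labels.* A node of depth $k<K$ is a history $h=(k;u^1,\dots,u^{k-1})$. Denote its ancestors by $h_0,\dots,h_k=h$. The node determines $x_h=x^k$, $z_h=z^k$, $a_h=a^k$ and also $a^{k+1}$.

Divide time into blocks of length $m$, and let $k_0=m\lfloor k/m\rfloor$. Call $h$ *quiet* if there is no reset $j\ge1$ in $[k_0,k-1]$. The *label* of a quiet node is $h_{k_0}$. The label of any other node is $h_{j+1}$, where $j$ is the first such reset.

A node is quiet exactly when the depth of its label is a multiple of $m$. A quiet node is determined by its depth and label. At any other node, step $k$ is frozen. Along a path, each block contains at most two labels.

For nodes $h,h'$ of depths $k,k'$, let $l\le\min\{k,k'\}$ be maximal such that $h_j$ and $h'_j$ have the same label for all $j<l$. Put $J=\max\{k,k'\}-l$.

The lists $h_l,\dots,h_{k-1}$ and $h'_l,\dots,h'_{k'-1}$ share no label. Indeed, suppose $h_j$ and $h'_{j'}$ share a label of depth $s$, with $l\le j\le j'$. This label is a common ancestor, so the two label sequences agree before time $s$. Both are constant on $[s,j]$. They therefore agree through time $j$, which contradicts the choice of $l$.

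Assign to each of the at most $2^K$ labels a unit vector, with pairwise inner products at most $1/(100K)$ in absolute value. Random sign vectors and Hoeffding's inequality show that dimension $\mathcal O(K^3)$ suffices. Let $e_h$ be the vector of the label of $h$, and put $\hat w_h=-\eta\sum_{j<k}e_{h_j}$.

The longer list has $J$ entries and at most $2J/m+4$ distinct labels. The Gram matrix of at most $2K$ label vectors has least eigenvalue at least $0.98$. By the Cauchy–Schwarz inequality,

$$|\hat w_h-\hat w_{h'}|^2\ge\frac{0.98\,\eta^2J^2}{2J/m+4}\ge\frac{0.98}6\eta^2J\min\{J,m\}.$$

*Step 2: recording the history.* Add mutually orthogonal planes $\Pi_0,\dots,\Pi_{K-1}$, also orthogonal to all $e_h$. Give the nodes of depth $k$ distinct unit vectors $e'_h\in\Pi_k$. For a large number $R$, set $\psi_h=R^ke_h+e'_h$.

Applying (3) to these vectors along a path gives a momentum $\sum_{j\le k}c_{kj}\psi_{h_j}$. The coefficients depend only on the coins, are nonnegative and sum to one. For $k\ge1$, the values of $c_{kk}$ at $u^k=0$ and $u^k=1$ are $\alpha\lambda$ and $\alpha$ for Option I. For Option II they are $\lambda$ and $\lambda+(1-\lambda)\alpha$. In both cases they are positive and different.

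Define $w_h$ by starting at zero and taking steps of length $\eta$ against this momentum. As $R\to\infty$, $w_h\to\hat w_h$. Fix $R$ so large that, for all pairs of nodes,

$$|w_h-w_{h'}|^2\ge\tfrac17\eta^2J\min\{J,m\}.\tag{9}$$

The points $w_h$ are distinct. To see this, consider a child of a node $h$ of depth $k$. Its component in $\Pi_k$ is a negative multiple of $e'_h$, and its components in later planes vanish. So its position identifies its parent.

If the two children had the same position, their momenta would be proportional. Projecting onto $e'_{h_0},\dots,e'_{h_k}$ would make their coefficient vectors proportional, and hence equal. This is impossible because their values of $c_{kk}$ differ.

*Step 3: compatibility.* Let $\phi_h(x)=z_h+\langle a_h,x-x_h\rangle$. Passing from $h$ to a child adds $\langle a^{k+1}-a^k,x-x^k\rangle$ to this affine function. The increment vanishes unless $h$ is quiet, so it is determined by the depth and label of $h$. Consequently, $\phi_{h_l}=\phi_{h'_l}=:\phi$.

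From time $l$ on, the slopes on either path differ from the slope of $\phi$ by at most

$$\sqrt2\min\{JH/m,\,2H\}\le D:=\Lambda\eta\min\{J,m\}/100.$$

Each step in $x$ has length at most $\sqrt2\eta$. Thus $|\phi_h(x)-\phi(x)|\le D(\sqrt2\eta J+|x-x_h|)$, and the same holds for $h'$. By (9),

$$2\sqrt2D\eta J+\frac{D^2}\Lambda\le\frac\Lambda{28}\eta^2J\min\{J,m\}\le\frac\Lambda4|w_h-w_{h'}|^2.$$

Put $Y=(x,w)$ and $Y_h=(x_h,w_h)$. Young's inequality and $|w_h-w_{h'}|^2\le2|w-w_h|^2+2|w-w_{h'}|^2$ now give, for every $Y$,

$$\phi_h(x)-\tfrac\Lambda2|Y-Y_h|^2\le\phi_{h'}(x)+\tfrac\Lambda2|Y-Y_{h'}|^2.\tag{10}$$

*Step 4: interpolation.* Keep only the nodes with $z_h\ge-\Delta/2$. They include the root. Define

$$\underline F(Y)=\max\Big\{-\tfrac{3\Delta}4,\ \max_h\big[\phi_h(x)-\tfrac\Lambda2|Y-Y_h|^2\big]\Big\},\qquad\overline F(Y)=\min_h\big[\phi_h(x)+\tfrac\Lambda2|Y-Y_h|^2\big].$$

We have $\overline F\ge-\Delta/2-H^2/\Lambda\ge-3\Delta/4$. Together with (10), this shows $\underline F\le\overline F$.

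Let $\Phi$ be the convex envelope of $\overline F+\frac\Lambda2|\cdot|^2$, and let $F=\Phi-\frac\Lambda2|\cdot|^2$. The conjugate of $\Phi$ is a finite maximum of quadratics with Hessian $I/(2\Lambda)$, so it is strongly convex with that modulus. Hence $\Phi$ is convex with $2\Lambda$-Lipschitz gradient, and $\nabla F$ is $\Lambda$-Lipschitz.

Since $\underline F+\frac\Lambda2|\cdot|^2$ is convex, we have $\underline F\le F\le\overline F$. Therefore $F(Y_h)=z_h$ and $\nabla F(Y_h)=(a_h,0)$ at every retained node.

The points $Y_h$ are distinct, so there is a smooth, compactly supported $\Psi$ with $\Psi(Y_h)=0$ and $\nabla\Psi(Y_h)=(0,\psi_h)$. For small $\varepsilon'>0$, the function $F+\varepsilon'\Psi$ is at least $-\Delta$ and has $(L/3)$-Lipschitz gradient. Set

$$f(X)=(F+\varepsilon'\Psi)\big(X_{11},X_{22},(X_{3j})_{j\ge3}\big).$$

For matrices with three rows, $\|\cdot\|_{\rm nuc}\le\sqrt3\|\cdot\|_2\le3\|\cdot\|_{\rm op}$. This gives (6).

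All gradients and momenta are block diagonal, with two scalar blocks and one row block. The map $\mathrm{msign}$ normalizes these blocks separately, so $\varepsilon'$ does not affect the step. By induction, the exact run visits $Y_{h_0},Y_{h_1},\dots$ as long as these nodes are retained. At a retained node, the gradient has nuclear norm at least $\|a_h\|_1$. ∎

The second lemma uses the negative margin to make the method climb indefinitely.

**Lemma B.3.** There are $H\ge1$ and $c_0,s_0,p_0\in(0,\frac12]$, depending only on $\lambda$ and $\zeta$, with the following property. If $\mu\le-\zeta$ and $q(m+\Gamma)\le c_0$, then some $(H,m)$-schedule has $\|a^k\|_1\ge s_0$ for all $k$ and

$$\mathbb P(z^k\ge-3m\eta\text{ for all }k)\ge p_0.$$

*Proof.* The second coordinate of the schedule is the constant $s_0$. It lowers the height by $s_0\eta$ per step. From now on, $a^k,A^k,S^k$ denote first coordinates, and $C$ denotes constants depending only on $\lambda,\zeta$. Define the *gain* $W_k=-a^k\,\mathrm{sign}(S^{k-1})$, so that $z^k=\eta\sum_{j=1}^k(W_j-s_0)$.

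*Step 1: constants.* We claim that $\mathbb EU\ge u_0:=\lambda^2/4$. This is clear for Option I, and it follows from (7) if $\alpha\ge q$. Otherwise, use $(U-\lambda)_+\le U^2/(4\lambda)$, $U\le\alpha T$ and $\mathbb ET^2\le2/q^2$. They give $\lambda/2\le\chi\le\alpha/(\lambda q)$. Hence $\mathbb EU\ge\alpha/(2q)\ge u_0$.

Let $\lambda'=\lambda+\zeta u_0/6$, and let $\chi'$ be the overshoot (4) at $\lambda'$. Then $\chi'\ge\chi-\zeta/6$, so $2\chi'-\lambda'\ge\zeta/2$. Since $\chi'\le(1-\lambda')_+$, this forces $\lambda'<2/3$. Put

$$\vartheta=\frac{1-\lambda'}{\lambda'}\in\Big(\frac12,\frac1\lambda\Big),\qquad\nu=1-\frac\lambda{\lambda'}>0,\qquad\varkappa=\mathbb E\Big|1-\frac U{\lambda'}\Big|,\qquad\zeta_1=\frac{u_0\zeta}2.$$

By (7) at $\lambda'$,

$$\vartheta\,\mathbb EU-(1-\varkappa)=\frac{\mathbb EU}{\lambda'}(2\chi'-\lambda')\ge\zeta_1.$$

With $N=\lceil2/\zeta_1\rceil$, it follows that

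$$\vartheta\,\mathbb EU\sum_{j=0}^{N-1}\varkappa^j\ge1+\zeta_1.\tag{11}$$

Indeed, if $\varkappa\le1$, the left side is at least $1-\varkappa^N+\zeta_1+\zeta_1(N-1)\varkappa^N$. If $\varkappa>1$, it is at least $u_0N/2\ge2$.

Set $H=\lambda^{-N-2}$, and choose $N_0$ with $H(1-u_0)^{N_0-1}\le1/2$.

*Step 2: an ideal cycle.* An *epoch* consists of the times $k_0+1,\dots,k_0+T$, where $k_0$ and $k_0+T$ are consecutive resets. Its initial state is $(A,b)=(A^{k_0-1},a^{k_0})$. For ages $1\le s\le T$,

$$A^{k_0+s-1}=\bar\beta^sA+(1-\bar\beta^s)b.$$

We use three kinds of epoch.

| Kind | Target for $a^{k_0+s}$ | Ideal gain at age $s$ |
|---|---|---|
| idle | $0$ | $0$ |
| charging | $1$ if $A\ge0$, otherwise $-1$ | $-1$ |
| climbing | $-\vartheta\big(\bar\beta^sA+(1-\bar\beta^s)b\big)$ | absolute value of the target |

A *cycle* starts with $N_0$ idle epochs. If the state then has $|A|\le1$, the cycle continues with one charging epoch and $N$ climbing epochs. Otherwise it continues with $N+1$ idle epochs.

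Suppose for now that slopes always equal their targets, and start from any state in $[-H,H]^2$. The first idle epoch makes $b=0$. Each further idle epoch multiplies $A$ by an independent copy of $1-U$. By Markov's inequality, the charging epoch takes place with probability at least $1/2$. Condition on this event.

Charging has expected ideal gain $-1/q$. It leaves $|A|\le1$, $|b|=1$ and $Ab\ge0$. The first climbing epoch therefore ends with $U\le|A|\le1$ and $b=-\vartheta A$. Each further climbing epoch multiplies $A$ by an independent copy of $1-U-\vartheta U=1-U/\lambda'$.

Thus $\mathbb E|A|\ge\varkappa^{j-1}\mathbb EU$ at the end of the $j$-th climbing epoch. Since $|1-U/\lambda'|\le1/\lambda$, every climbing epoch starts with

$$\vartheta\max\{|A|,|b|\}\le H.\tag{12}$$

Because $\mathbb P(T\ge s)=\mathbb P(T=s)/q$, the expected ideal gain of a climbing epoch is $\vartheta/q$ times its expected final value of $|A|$. By (11), the unconditional expected ideal gain of a cycle is at least $\zeta_1/(2q)$.

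*Step 3: the schedule.* Set $a^0=1$. Start with one climbing epoch from the state $(1,1)$, and then repeat cycles. Compute targets from the actual states and clip them to $[-H,H]$.

At an unfrozen step $k$, obtain $a^{k+1}$ by moving $a^k$ as close as possible to the next target, by at most $H/m$. For $k\ge1$, compute that target as if $u^k=0$. This defines an $(H,m)$-schedule. Since $A^k$ and $S^k$ are averages of slopes, they also lie in $[-H,H]$.

Under (12), a climbing target changes between ages $s$ and $s+1$ by at most

$$2H(1-\bar\beta)\bar\beta^s\le\frac{2H}{s+1}.$$

The other targets are constant. From age $4m$ on, steps are unfrozen and the distance to the target falls by at least $H/(2m)$ per step until it vanishes. The slope therefore equals its target from age $8m$ on.

Call a cycle *good* if each of its epochs has length at least $8m$. By induction over its epochs, a good cycle passes through the same states as the ideal cycle.

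We compare their gains. The first $8m$ steps of an epoch cause a discrepancy of at most $16Hm$. Later idle and charging steps gain at least their ideal amounts. At later climbing steps,

$$W_{j+1}=\vartheta A^j\,\mathrm{sign}(S^j)\ge\vartheta|A^j|-\frac{2\vartheta}\nu|S^j-\nu A^j|.$$

For these $j$ we have $a^j=-\vartheta A^{j-1}$, so

$$\lambda a^j+(1-\lambda)A^j=\nu A^j+\lambda\vartheta(A^j-A^{j-1}).$$

For Option II, $A^j$ is monotone on this range, so the errors $|S^j-\nu A^j|$ sum to at most $2H$. For Option I, $A^j$ is constant and the errors decay by the factor $\beta$, so they sum to at most $2H/\alpha$. A good cycle thus gains at least its ideal amount minus $C(m+\Gamma)$.

A cycle fails to be good with probability at most $Cqm$. Its length $\mathsf L$ satisfies $\mathbb E\mathsf L^2\le C/q^2$, and both gains are at most $H\mathsf L$ in absolute value. By the Cauchy–Schwarz inequality, the expected gain of a cycle, given the past, is at least

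$$\frac1q\Big(\frac{\zeta_1}2-Cq(m+\Gamma)-C\sqrt{qm}\Big)\ge\frac{\zeta_1}{3q},$$

provided $c_0$ is small enough. Set $s_0=\zeta_1/(12(N_0+N+1))$. Each cycle then increases $qz/\eta$ by at least $\zeta_1/4$ in conditional expectation, with conditional second moment at most $C$.

*Step 4: survival.* Condition on the initial epoch. Let $\mathcal M_j$ be the martingale part of the increase of $qz/\eta$ over the first $j$ cycles. For positive nondecreasing $b_j$, the Hájek–Rényi inequality for martingales (Chow, 1960) states that

$$\mathbb P(\exists j:|\mathcal M_j|\ge b_j)\le\sum_j\mathbb E(\mathcal M_j-\mathcal M_{j-1})^2/b_j^2.$$

For $b_j=R+\zeta_1j/8$ with $R\ge1$, this probability is at most $C/R$.

Within cycle $j+1$, the quantity $qz/\eta$ falls by at most $2Hq\mathsf L_{j+1}$. By Chebyshev's inequality and a union bound, this exceeds $b_j$ for some $j\ge0$ with probability at most $C/R$. Fix a large constant $R$. With probability at least $1/2$, the height never falls more than $2R\eta/q$ below its value at the end of the initial epoch.

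In the initial epoch, $a^k$ decreases from $1$ to $-\vartheta$ within $2m$ steps. Before the next reset, $\lambda a^k+1-\lambda\ge\nu$, so $S^k>0$. Since $\vartheta>1/2$ and $s_0\le1/4$, we get $z^k\ge\eta(k/4-3m)$ throughout this epoch.

As $q\le1/2$, the initial epoch has length at least $8R/q$ with probability at least $e^{-16R}$. The lemma follows with $p_0=e^{-16R}/2$. ∎

The third lemma covers Option I when its momentum is too slow for Lemma B.3.

**Lemma B.4.** For Option I and every $m\ge1$, some $(1,m)$-schedule satisfies, for all $k$,

$$\|a^k\|_1\ge1,\qquad z^k\ge-m\eta\,(24+30\mathcal R_k+4\alpha k),\qquad\text{where }\mathcal R_k:=\sum_{j=1}^ku^j.$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Start at $a^0=1$, and multiply by $e^{\mathrm i/m}$ at every unfrozen step. Put

$$O^j=\frac{\alpha a^j}{1-\beta e^{-\mathrm i/m}},\qquad V^j=\frac{S^j}\lambda-O^j.$$

Then $|O^j|\le\alpha/\sin(1/m)\le\varsigma:=2\alpha m$.

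Call step $j$ *clean* unless $j\in[j_0-1,j_0+m]$ for some reset $j_0\ge1$. Among the first $k$ steps, at most $3m\mathcal R_k$ are not clean. The clean steps form at most $\mathcal R_k+1$ runs. On a run,

$$O^{j+1}=\beta O^j+\alpha a^{j+1},\qquad V^{j+1}=\beta V^j+\alpha\frac{1-\lambda}\lambda a^{\pi(j+1)}.$$

The last term is constant on the run, so each real coordinate of $V^j$ is monotone there.

Fix a coordinate and let $\Phi(o,v)=|o+v|-|v|$. For $|o|\le\varsigma$, this function has absolute value at most $\varsigma$. It is $2$-Lipschitz in $v$ and depends on $v$ only through its projection $\bar v$ onto $[-\varsigma,\varsigma]$. At a clean step, convexity of the absolute value gives

$$\begin{aligned}\alpha a^{j+1}\mathrm{sign}(S^j)&=(O^{j+1}-O^j+\alpha O^j)\,\mathrm{sign}(O^j+V^j)\\&\le\Phi(O^{j+1},V^j)-\Phi(O^j,V^j)+\alpha\varsigma\\&\le\Phi(O^{j+1},V^{j+1})-\Phi(O^j,V^j)+2|\bar V^{j+1}-\bar V^j|+\alpha\varsigma.\end{aligned}$$

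Over a run of length $l$, the sum of $a^{j+1}\mathrm{sign}(S^j)$ is therefore at most $6\varsigma/\alpha+\varsigma l=12m+2\alpha ml$. Every other step contributes at most $1$. Summing over runs and both coordinates proves the claim. ∎

### B.2 Proof of Theorem 3.1

Take $H,c_0,s_0,p_0$ from Lemma B.3, and put

$$\bar\epsilon=\frac{\epsilon}{s_0p_0},\qquad\ell=\frac{1200H\bar\epsilon}L,\qquad m=\lceil\ell/\eta\rceil.$$

We have $\Delta\ge(1+qK)\epsilon^2/(cL)$. Each comparison with $\Delta$ below holds once $c$ is small enough in terms of $\lambda$ and $\zeta$.

**Case 1: $\eta\ge\ell$.** Let $P=\eta/\lfloor\eta/\ell\rfloor\in[\ell,2\ell]$ and $f(X)=\frac{\epsilon P}{2\pi}\sin(2\pi X_{11}/P)$. This function satisfies (6). Every iterate has $X_{11}\in\eta\mathbb Z$, where the gradient has norm $\epsilon$.

In the remaining cases $\eta<\ell$, so $m\eta\le2\ell$.

**Case 2: $qm>c_0/2$.** Then $\epsilon K\eta\le4\epsilon\ell qK/c_0\le\Delta/2$. Let $f$ depend only on $X_{11}$. Give it derivative $\epsilon$ on $[-K\eta,\infty)$, derivative $0$ below $-K\eta-\epsilon/L$, and an affine derivative in between. It satisfies (6), and every iterate has gradient norm $\epsilon$.

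In the last two cases, we multiply a schedule by $\bar\epsilon$. This leaves its positions unchanged and multiplies its heights by $\bar\epsilon$. The result is an $(H\bar\epsilon,m)$-schedule, and Lemma B.2 applies to it by the choice of $m$ and $c$.

**Case 3: $qm\le c_0/2$ and $q\Gamma\le c_0/2$.** Use Lemma B.3. With probability at least $p_0$, all heights are at least $-6\ell\bar\epsilon\ge-\Delta/2$. On this event, all gradient norms are at least $s_0\bar\epsilon=\epsilon/p_0$.

**Case 4: $qm\le c_0/2<q\Gamma$.** Then $\Gamma>1$, so we are in Option I and $\alpha<2q/c_0$. Use Lemma B.4. With probability at least $1/2$, we have $\mathcal R_K\le2qK$. On this event, all heights before time $K$ are at least

$$-2\ell\bar\epsilon\,\big(24+60qK+8qK/c_0\big)\ge-\Delta/2,$$

and all gradient norms are at least $\bar\epsilon\ge2\epsilon$. ∎

## C Proof of Proposition 4.4

All iterates lie in $\eta(\mathbb Z+\frac12)$. By symmetry, consider a reset at $x>0$, and let $x'$ be the point of the next reset. Until then, the step from a point $y$ is $-\eta\,\mathrm{sign}(y+\theta x)$.

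The path moves left until the first age $s$ at which $y\le-\theta x$. It then stays there or alternates with the preceding lattice point. That point is at most $-x$, because $-x$ is a lattice point greater than $-\theta x$.

Given $T\ge s$, the number $T-s$ is even with probability at least $1/2$. Hence

$$\mathbb E\big[|x'|^{-1/2};\,T\ge s\big]\le\kappa\,x^{-1/2},\qquad\kappa:=\frac{1+\theta^{-1/2}}2<1.$$

On $\{T<s\}$, each lattice point is taken with probability at most $q$. Separating the points with $|x'|>\eta/q$ gives

$$\mathbb E\big[|x'|^{-1/2};\,T<s\big]\le\sqrt{q/\eta}+q\sum_{l\in\mathbb Z+\frac12,\ |l|\le1/q}(\eta|l|)^{-1/2}\le6\sqrt{q/\eta}.$$

By induction, $\mathbb E|x_j|^{-1/2}\le6\sqrt{q/\eta}/(1-\kappa)$ for every $j$. Jensen's inequality gives $\mathbb E|x_j|\ge(\mathbb E|x_j|^{-1/2})^{-2}$, which proves the claim. ∎

## References

- Azagra, D., Le Gruyer, E., and Mudarra, C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 2018.
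- Chayti, E. M. and Jaggi, M. Randomized momentum transport with cheap predictors. arXiv:2610.13789, 2026.
- Chen, L., Liu, B., Liang, K., and Liu, Q. Lion secretly solves constrained optimization: As Lyapunov predicts. *ICLR*, 2024.
- Chow, Y. S. A martingale inequality and the law of large numbers. *Proceedings of the AMS*, 1960.
- Cutkosky, A. and Orabona, F. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- Drori, Y. and Shamir, O. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- Gorbunov, E., Burlachenko, K., Li, Z., and Richtárik, P. MARINA: Faster non-convex distributed learning with compression. *ICML*, 2021.
- Jordan, K. et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- Li, Z., Bao, H., Zhang, X., and Richtárik, P. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.
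- Liu, Y., Yuan, A., and Gu, Q. MARS-M: When variance reduction meets matrices. arXiv:2510.21800, 2025.
- Morin, M. and Giselsson, P. Cocoercivity, smoothness and bias in variance-reduced stochastic gradient methods. *Numerical Algorithms*, 2022.
- Morwani, D. et al. Connections between schedule-free optimizers, AdEMAMix, and accelerated SGD variants. arXiv:2502.02431, 2025.
- Nguyen, L. M., Liu, J., Scheinberg, K., and Takáč, M. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- Qian, X., Gaponov, A., Malinovsky, G., and Richtárik, P. Communication-efficient Gluon in federated learning. arXiv:2604.10689, 2026.
- Riabinin, A., Shulgin, E., Gruntkowska, K., and Richtárik, P. Gluon: Making Muon & Scion great again! arXiv:2505.13416, 2025.
- Shulgin, E. et al. Understanding MARS: When scaling momentum provably helps. *ICML*, 2026.
- Wolff, R. W. Poisson arrivals see time averages. *Operations Research*, 1982.
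- Yin, Y. et al. A coefficient makes SVRG effective. arXiv:2311.05589, 2023.
- Yuan, H., Liu, Y., Wu, S., Zhou, X., and Gu, Q. MARS: Unleashing the power of variance reduction for training large models. arXiv:2411.10438, 2024.
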